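# Travel Distance of Mean Shift with the Biweight Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean shift (MS) algorithm with the biweight kernel is known to converge along a trajectory of finite length. We ask how many bandwidths can separate the limit from the initial estimate when there are $n$ data points. In every dimension $d\ge2$, the answer lies between $(n-3)/\sqrt3$ and $(2/3+o(1))n$. Such linear growth is impossible for the Epanechnikov kernel. On the line, the answer is $n^{2/3+o(1)}$ and is at least of order $n^{2/3}(\log n)^{1/3}$. The exponent $2/3$ has an arithmetic cause: it becomes $3/4$ if the weights of the data points may differ by any fixed percentage.

## 1 Introduction

The mean shift (MS) algorithm [1], [2] is a standard tool for clustering and mode estimation. It moves an initial estimate uphill on a kernel density estimate (KDE), and points with a common limit form a cluster. With a compactly supported kernel each step is shorter than the bandwidth, but many short steps can carry a point far away.

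Yamasaki and Tanaka [3] proved that the trajectory has finite length for a class of kernels containing the biweight kernel, which they single out for its statistical optimality in mode estimation. Their length bound involves the constants of a Łojasiewicz inequality, which depend on the data. It does not tell how far a sample of a given size can move a point, or how wide a basin of attraction can be.

We answer this question for the biweight kernel, up to a constant factor for $d\ge2$ (Theorem 1) and up to a factor $n^{o(1)}$ for $d=1$ (Theorem 2). In the plane, circles of critical points can be joined into a chain, and a suitable perturbation sends a trajectory along all of it. On the line, travel is limited by the ripple of the KDE. The ripple can be unusually small, but over a long interval this happens only near a discrete set of density levels. Unequal weights remove that restriction (Theorem 3).

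Section 2 states the problem, Section 3 discusses earlier work, and Section 4 collects properties of the biweight KDE. The results are in Section 5, open questions in Section 6, and proofs in Section S1.

## 2 MS Algorithm

We take the bandwidth, meaning the support radius, as the unit of length, and omit normalizing constants. The biweight kernel is $K(x)=(1-\|x\|^2)_+^2$. For data $x_1,\dots,x_n\in\mathbb R^d$, put

$$q_i(x)=1-\|x-x_i\|^2,\qquad f=\sum_i(q_i)_+^2,\qquad Q=\sum_i(q_i)_+ .$$

The function $f$ is the KDE, and $x_i$ is *active* at $x$ if $q_i(x)>0$. Starting from $y_1$ with $f(y_1)>0$, the MS algorithm iterates $y_{t+1}=M(y_t)$, where

$$M(x)=\frac{\sum_iq_i(x)_+\,x_i}{Q(x)}=x+\frac{\nabla f(x)}{4Q(x)}.\tag{1}$$

By [3, Theorem 2], $(y_t)$ converges to a critical point $\bar y$ of $f$.

**Definition 1 (Reach).** The *reach* $R_d(n)$ is the supremum of $\|\bar y-y_1\|$ over all data sets of size $n$ in $\mathbb R^d$ and all $y_1$ with $f(y_1)>0$.

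Since $M(x)$ is a weighted mean,

$$\sum_iq_i(x)_+\,q_i(M(x))=f(x)+Q(x)\|M(x)-x\|^2 .\tag{2}$$

Hence consecutive iterates share an active point. Let $s_t=\|y_{t+1}-y_t\|<1$. Applying the Cauchy–Schwarz inequality to (2), and using $Q\ge\max\{f,\sqrt f\}$, gives

$$1+\sqrt{f(y_{t+1})}\ge\bigl(1+\sqrt{f(y_t)}\bigr)(1+s_t^2/2).$$

Thus $f(y_t)$ is non-decreasing, and

$$\sum_ts_t^2\le4\log(1+\sqrt n).\tag{3}$$

We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors, and $\langle v\rangle$ for the distance from $v$ to the nearest integer.

## 3 Related Work

Convergence of the MS algorithm is known when the KDE has finitely many critical points [4], on the line [5], for the Epanechnikov kernel [6], and for subanalytic kernels with a convex profile and a Lipschitz gradient [3]. These works do not estimate the reach.

Gupta, Balakrishnan, and Ramdas [7] bound the path length of gradient descent under convexity or Polyak–Łojasiewicz conditions. D'Acunto and Kurdyka [8] bound the length of gradient curves of a polynomial in a ball. These bounds are relative to the initial distance from the optimum or to the radius of the ball. Here that distance is the unknown.

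Hall, Minnotte, and Zhang [9] study the spurious modes produced by the biweight and related kernels. Our one-dimensional problem asks how long an interval can be kept free of modes. Ma, Wu, and Yang [10] study a related approximation problem for Gaussian mixtures, in which the weights are free.

We borrow three classical ideas. Proposition 1 rests on the total positivity of log-concave functions [11]. Lemma S4 rounds coefficients as in sigma–delta quantization [12], and it pairs scales in the manner of Smolyak [13].

## 4 Preliminaries: Structure of the Biweight KDE

On the line, the reach is governed by the intervals on which $f$ is monotone. The following proposition also holds when the $i$th terms of $f$, $Q$, and (1) carry a weight $w_i>0$.

**Proposition 1.** *Let $d=1$. The sequence $(y_t)$ is monotone, and $f$ is positive and non-decreasing along the segment from $y_1$ to $\bar y$. If $f'>0$ on $[y_1,b]$, then $\bar y>b$.*

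For $d=1$, let $B=\mathbf 1_{(-1,1)}$, $E(x)=\frac32(1-x^2)_+$, and $\mu=\sum_i\delta_{x_i}$. Then $K''=8(B-E)$. The function $B*\mu$ counts active points, so it is integer-valued. Therefore

$$\langle E*\mu\rangle\le|f''|/8\quad\text{almost everywhere}.\tag{4}$$

This is where equality of the weights will be used.

In the plane, take three data points forming an equilateral triangle of height 1, centered at the origin. Direct expansion gives

$$q_1^2+q_2^2+q_3^2=3\bigl(\|x\|^2-\tfrac19\bigr)^2+\tfrac89 .$$

The incircle $\|x\|=1/3$ lies in all three closed unit disks, so it consists of critical points. In a strip of such triangles, no further point is active on an incircle, and neighboring incircles touch. Thus $n$ data points can produce a connected critical set with diameter of order $n$.

## 5 Main Results: Reach of the MS Algorithm

### 5.1 Two or More Dimensions

The algorithm does not move on the critical set just described. A perturbation of the strip makes it move from one end to the other.

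**Theorem 1 (Linear reach).** *There is an absolute constant $C$ such that, for all $d\ge2$ and $n\ge3$,*

$$\frac{n-3}{\sqrt3}\le R_d(n)\le\frac23n+Cn^{3/4}.$$

*Moreover, on a non-empty open set of data and initial estimates, $\bar y$ is a mode and $\|\bar y-y_1\|>(n-3)/\sqrt3$.*

Additional dimensions alone do not produce linear growth, as the next result shows.

**Proposition 2.** *For the Epanechnikov kernel $(1-\|x\|^2)_+$, whose MS update is the mean of the active points, the reach is $O(n/\log n)$ uniformly in $d$.*

### 5.2 One Dimension

By Proposition 1, $R_1(n)$ is also the supremum of the trajectory length.

**Theorem 2 (Reach on the line).** *As $n\to\infty$,*

$$n^{2/3}(\log n)^{1/3}\lesssim R_1(n)\le n^{2/3+o(1)}.$$

**Theorem 3 (Unequal weights).** *Fix $\varepsilon\in(0,1]$. If the data points may carry weights in $[1,1+\varepsilon]$, the reach on the line is $\Theta(n^{3/4})$, with constants depending on $\varepsilon$.*

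To see where the exponents come from, consider equally spaced data of density $\rho\asymp m$. The ripple of $f'$ is generally of order $m^{-1}$. It drops to order $m^{-2}$ when $2\rho$ is an integer, because one point then becomes active exactly when another becomes inactive. Weights let $f$ rise while this coincidence is maintained. With equal weights the density itself must rise, and lingering near the favorable densities gains a logarithmic factor. The upper bound of Theorem 2 shows that no irregular arrangement gains a power of $n$.

## 6 Conclusion and Future Work

The growth exponent of the biweight reach is $2/3$ on the line and $1$ in every higher dimension. We have not determined the leading constant in Theorem 1, or whether the lower bound in Theorem 2 is the exact order. The initial estimate in our planar construction is not a data point, and the corresponding problem for starts at data points remains open. For $d\ge2$, our upper bound concerns distance only, and trajectories might be much longer.

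## S1 Proofs of Theorems

By scaling and equivalence of norms, a polynomial $P$ of degree at most 4 on an interval $J$ satisfies

$$|J|^r\sup_J|P^{(r)}|\lesssim\sup_JP-\inf_JP\qquad(1\le r\le4).\tag{S1}$$

### Proof of Proposition 1

The function $\gamma(x)=(1-x^2)_+$ is log-concave. Hence, for $x<y$ in $\{f>0\}$, every summand in

$$Q(x)Q(y)\{M(y)-M(x)\}=\sum_{x_i<x_j}w_iw_j(x_j-x_i)\{\gamma(x-x_i)\gamma(y-x_j)-\gamma(x-x_j)\gamma(y-x_i)\}$$

is non-negative. So $M$ is non-decreasing and $(y_t)$ is monotone. The sequence is bounded, and its limit is critical by (1). This proves the last assertion.

By symmetry, suppose $y_t\le x<y_{t+1}$. A point active at both iterates is active at $x$, so $f(x)>0$. Also $M(x)\ge y_{t+1}>x$, so $f'(x)>0$. ∎

### Technical Lemma for Theorem 1

We construct the long trajectory backward, one triangle at a time. Let the data be the vertices $a,b,c$ of a closed triangle $T$ with

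$$\|a-b\|^2=\tfrac43+\varepsilon,\qquad\|b-c\|^2=\tfrac43+\varepsilon',\qquad\|a-c\|^2=\tfrac43,$$

where $0\le\varepsilon'\le\varepsilon^5$. Its heights are

$$h_a,h_b=1+\varepsilon/4+O(\varepsilon^2),\qquad h_c=1-\varepsilon/8+O(\varepsilon^2).\tag{S2}$$

Let $\beta_a,\beta_b,\beta_c$ be the barycentric coordinates, and put $\chi=\beta_b-\beta_c$. Let $\Omega$ be the intersection of the closed unit disks about the vertices.

**Lemma S1.** *Let $\varepsilon>0$ be small enough, and let $\varepsilon'$ be small enough in terms of $\varepsilon$. If $z_0\in T$ and $\chi(z_0)\ge-\varepsilon^2/15$, there are $z_1,\dots,z_s\in\Omega$ with $f(z_t)>0$ and $M(z_t)=z_{t-1}$, such that $z_s$ lies beyond the edge $ab$ and within $O(\sqrt\varepsilon)$ of its midpoint.*

*Proof.* **Preimages exist.** Fix $z\in T$. For $\tau\ge0$, require the three numbers $q_i(x)-\tau\beta_i(z)$ to be equal. These are two independent linear equations in $x$, whose solution is continuous in $\tau$. The common value is positive at $\tau=0$, since the circumradius is below 1. It is negative for $\tau>3$. It therefore vanishes at some $\tau>0$, which gives $x\in\Omega$ with

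$$q_i(x)=Q(x)\beta_i(z),\qquad0<Q(x)\le3.\tag{S3}$$

In particular, $M(x)=z$. Choose successive preimages $z_1,z_2,\dots$ in this way until one lies outside $T$.

**The exit is through $ab$.** On $\Omega$ we have $\beta_i\ge1-1/h_i$, so $\beta_a,\beta_b\ge\varepsilon/5$. A point of $\Omega\setminus T$ thus lies in the cap that the line $ab$ cuts from the unit disk about $c$. By (S2), this cap lies within $O(\sqrt\varepsilon)$ of the midpoint of $ab$.

**An exit occurs.** Write $D_{il}$ for the squared distances between vertices. Then

$$q_i=1+V-\sum_lD_{il}\beta_l,\qquad V=\tfrac12\sum_{i,l}D_{il}\beta_i\beta_l .\tag{S4}$$

Hence $q_b-q_c=D_{bc}\chi-\varepsilon\beta_a$, and (S3) gives

$$D_{bc}\chi(z_t)\ge Q(z_t)\chi(z_{t-1})+\varepsilon^2/5 .$$

By induction, $\chi(z_t)\ge0$ for $t\ge1$.

Suppose the sequence never leaves $T$. Applying (3) to its reversed finite segments shows that $\|z_t-z_{t-1}\|\to0$. By (S3), a limit point satisfies

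$$\beta_i\ge0,\qquad\beta_b\ge\beta_c,\qquad q_i=(q_a+q_b+q_c)\beta_i\quad(i=a,b,c).$$

By compactness in $\beta$, it suffices to show that this system has no solution when $\varepsilon'=0$. With $\theta=q_a+q_b+q_c-4/3$, formula (S4) turns its equations into

$$\theta\beta_a+\varepsilon\beta_b=\theta\beta_b+\varepsilon\beta_a=\theta\beta_c=V-\tfrac13 .$$

If $\beta_a\ne\beta_b$, then $\theta=\varepsilon$ and $\beta_c=1/2$. This forces $\beta=(0,\frac12,\frac12)$, so $V-\frac13=0\ne\theta\beta_c$.

Otherwise $\beta_a=\beta_b=v\in[\frac13,\frac12]$ and $\theta(1-3v)=\varepsilon v$. Then $\theta<0$, so $\theta\beta_c\le0$. However,

$$V-\tfrac13=\tfrac13(1-2v)(6v-1)+\varepsilon v^2>0 .$$

Both cases are impossible. ∎

### Proof of Theorem 1

**Lower bound.** Work in a plane of $\mathbb R^d$. Choose $\varepsilon_1>0$ small. Then choose $0<\varepsilon_{j+1}\le\varepsilon_j^5$ successively, so that Lemma S1 applies to each pair $(\varepsilon_j,\varepsilon_{j+1})$. Place the data with

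$$\|x_j-x_{j+1}\|^2=\tfrac43+\varepsilon_j,\qquad\|x_j-x_{j+2}\|^2=\tfrac43,$$

and with consecutive triangles $T_j=x_jx_{j+1}x_{j+2}$ on opposite sides of their common edge. In $T_j$, the vertices play the roles of $a,b,c$ in this order. As $\varepsilon_1\to0$, the configuration tends, up to a rigid motion, to $x_i=(i/\sqrt3,\ i\bmod2)$.

For small $\varepsilon_1$, we have $\|x_i-x_l\|>2$ whenever $|i-l|\ge3$. For $|i-l|\ge4$, this follows from the limit configuration. The points $x_{j-1}$ and $x_{j+2}$ lie on opposite sides of the line $x_jx_{j+1}$, and by (S2) their distances from it add up to $2+\varepsilon_{j-1}/4+O(\varepsilon_{j-1}^2)>2$. Consequently, on the set $\Omega$ belonging to $T_j$, only vertices of $T_j$ can be active.

The point $x_{n-1}$ is farther than 1 from all other data points, so it is a mode and a fixed point of $M$. Apply Lemma S1 in $T_{n-2}$ with $z_0=x_{n-1}$, where $\chi=1$. When the backward sequence leaves $T_j$ with $j\ge2$, it enters $T_{j-1}$ at a point where

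$$|\chi|\lesssim\sqrt{\varepsilon_j}\le\varepsilon_{j-1}^{5/2}.$$

So the lemma applies again. We eventually obtain a point $y_1$ near the midpoint of $x_1x_2$ whose trajectory reaches $x_{n-1}$ in finitely many steps. The horizontal displacement tends to $(n-\frac52)/\sqrt3$ as $\varepsilon_1\to0$.

The map $M$ is continuous in $x$ and in the data wherever $f>0$. After any sufficiently small perturbation in $\mathbb R^d$, the trajectory therefore still reaches a point where only $x_{n-1}$ is active, and then stops at $x_{n-1}$. This proves the assertion about an open set.

**Upper bound.** Put $\eta=n^{-1/4}$. Partition space into slabs of width $5\eta$ perpendicular to $\bar y-y_1$. The slabs lying strictly between $y_1$ and $\bar y$ are of three kinds.

1. *Slabs within distance 1 of at least three data points.* Each data point is counted for at most $2/(5\eta)+2$ slabs. These slabs have total width at most $2n/3+O(n\eta)$.

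2. *Slabs met by a step longer than $\eta$.* Such a step meets $O(s_t^2/\eta^2)$ slabs. By (3), there are $O(\eta^{-2}\log n)$ of these slabs.

3. *The remaining slabs.* Each contains a run of consecutive iterates, starting within $\eta$ of one face and ending within $\eta$ of the other. At most two data points are active anywhere in the slab. After its first step, the run is a one-dimensional MS trajectory on the line through them, and it still travels at least $2\eta$. On this segment, $f$ is positive and monotone by Proposition 1. It has at most five quartic pieces, each with fourth derivative at least 24. By (S1), $f$ increases by $\gtrsim\eta^4$. The runs occupy disjoint time intervals and all have $f\le2$, so there are $O(\eta^{-4})$ of them.

Adding the widths gives $\|\bar y-y_1\|\le2n/3+O(n^{3/4})$. ∎

### Proof of Proposition 2

Here $f=\sum_i(q_i)_+$. If $\nu_t$ points are active at $y_t$, then $f(y_{t+1})\ge f(y_t)+\nu_ts_t^2$ and $\nu_t\ge(1+f(y_t))/2$. Thus $\sum_ts_t^2\lesssim\log n$. The active set determines the next iterate, so distinct non-zero steps have distinct active sets.

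Suppose the trajectory crosses $J$ consecutive slabs of width 3. Each data point is active in at most two of them. Hence at least $J/2$ slabs involve at most $4n/J$ data points each. In such a slab, at most $2^{4n/J}$ non-zero steps start, and their total length is at least 2. The Cauchy–Schwarz inequality gives $J\,2^{-4n/J}\lesssim\log n$. For large $n$, this forces $J<8n/\log_2n$. ∎

### Technical Lemmas for Theorems 2 and 3

From now on $d=1$. Lemmas S2 and S3 allow weights in $[1,2]$.

For $m\ge1$, call an interval $I$ with $|I|\ge1$ an *$m$-interval* if, on its 2-neighborhood, $f$ is non-decreasing and $m\le f\le2m$. Since $K\ge9/16$ on $[-\frac12,\frac12]$, only $O(m|I|)$ data points lie within distance 1 of such an interval.

**Lemma S2.** *If $g$ is the mean of $f'$ on an $m$-interval $I$, then*

$$g\gtrsim m^{-2},\qquad\frac1{|I|}\int_I|f''|^{1/2}\lesssim(mg)^{1/2}.$$

*Proof.* The points $x_i\pm1$ cut $I$ into $O(m|I|)$ pieces, on each of which $f$ is quartic. The increments of $f$ over these pieces sum to $g|I|$. By (S1) and Hölder's inequality,

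$$\int_I|f^{(r)}|^{1/r}\lesssim(m|I|)^{1-1/r}(g|I|)^{1/r},$$

with derivatives taken piecewise. Take $r=2$ and $r=4$, noting that $f^{(4)}\ge24f\ge24m$ on every piece. ∎

**Lemma S3.** *Let $\rho:[0,L]\to[m,2m]$ and $w:[0,L]\to[1,2]$ be smooth, with their first three derivatives bounded by 1. Put $N(y)=\int_0^y\rho$. Take data $x_i=N^{-1}(i)$ for the integers $0\le i\le N(L)$, with weights $w(x_i)$. Then, for $x\in[1,L-1]$,*

$$\bigl|f'(x)-(K*(w\rho)')(x)\bigr|\lesssim\frac{\langle N(x+1)-N(x-1)\rangle+|w(x+1)-w(x-1)|}{m}+\frac1{m^2}.$$

*Proof.* Put $t_\pm=N(x\pm1)$. On $[t_-,t_+]$, let $\psi(t)=w(y)K'(x-y)$ with $y=N^{-1}(t)$, and extend $\psi$ continuously by zero. Then

$$f'(x)=\sum_{i\in\mathbb Z}\psi(i),\qquad\int\psi=(K*(w\rho)')(x).$$

Inside the support, which has length $O(m)$, we have $\psi^{(r)}=O(m^{-r})$ for $r\le3$. The one-sided derivatives at the ends are $\psi'(t_\pm)=-8(w/\rho)(x\pm1)$. Poisson summation and three integrations by parts give

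$$\sum_i\psi(i)-\int\psi=\bigl[\psi'(t)P(t)\bigr]_{t_-}^{t_+}+O(m^{-2}),\qquad P(t)=\sum_{j\ne0}\frac{\cos2\pi jt}{4\pi^2j^2}.$$

The function $P$ is half the second periodic Bernoulli function, so it is Lipschitz and 1-periodic. Finally, $|1/\rho(x+1)-1/\rho(x-1)|\le2m^{-2}$. ∎

Put $\kappa=15/8$, so that $\int\kappa K=\int E=2$. The next lemma approximates $\kappa f$ by an *integer* combination of translates of $E*\mu$, which lets us transfer (4) to $f$. Norms of measures are total variation norms, and functions are identified with densities.

**Lemma S4.** *Fix an integer $k\ge1$. For every integer $\lambda\ge2$, there are a finite integer combination $W$ of point masses, a measure $X$, and a function $H$ such that*

$$W*E=\kappa K+X*K'+H,$$

$$\|W\|\lesssim\lambda^7,\qquad\|X\|\lesssim\lambda^{k+8},\qquad\|H\|\lesssim\lambda^{7-2k}.$$

*All three are supported in $|x|\lesssim\lambda^{k+1}$. The constants depend only on $k$.*

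*Proof.* In this proof, products are convolutions, $1=\delta_0$, $S=\delta_2$, and $r=2k$. We write $\partial$ for differentiation. If the moments of $A$ of order below $i$ vanish, $\partial^{-i}A$ denotes its compactly supported $i$th primitive. Every object below is supported in $|x|\lesssim\lambda^{k+1}$.

Let $Z=E-\kappa K$. Write $A\equiv0$ if

$$AZ=XK'+H\quad\text{with}\quad\|X\|\lesssim\lambda^{k+1},\quad\|H\|\lesssim\lambda^{-r},$$

and write $A\equiv A'$ if $A-A'\equiv0$. This relation is preserved by sums of boundedly many terms and by multiplication by measures of bounded norm. Since $\partial^{-1}Z$ and $Z''$ are finite measures,

$$\|A\|\lesssim\lambda^{k+1}\quad\Longrightarrow\quad AK\equiv0,\quad AK'''\equiv0.\tag{S5}$$

**Two cancellation rules.** Let $B_1(x)=xB(x)$, the pointwise product. Differentiation gives

$$K'''=8(\delta_{-1}-\delta_1)+24B_1,\qquad K''''=8\partial(\delta_{-1}-\delta_1)-24(\delta_{-1}+\delta_1)+24B.$$

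Put $G=-3\delta_1B_1$ and $F=\partial^{-1}(1-\frac{15}{16}K)$. Using $1-S=\partial\delta_1B$, we obtain

$$1-S=G+\tfrac18\delta_1K''',\tag{S6}$$

$$1-\Lambda=\delta_1\bigl(\tfrac{15}{32}BK-\tfrac1{48}K''''\bigr),\qquad\text{where }\Lambda=(1-S)\bigl(\tfrac16\partial+\tfrac12+\tfrac12F\bigr).\tag{S7}$$

*Rule (a). Let $0\le p\le k+1$, and let $\eta$ be a probability measure on $\{0,2,\dots,2\lambda^p\}$. If $\|\partial^{-i}A\|\lesssim\lambda^{-i(p+1)}$ for $0\le i\le r$, then $(1-\eta)^rA\equiv0$.*

Indeed, $1-\eta=(1-S)\Gamma$ with $\|\Gamma\|\le\lambda^p$. Since $\partial G$ is a finite measure, $\|(\Gamma G)^iA\|\lesssim\lambda^{-i}$. By (S6),

$$(1-\eta)^rA=(\Gamma G)^rA+\tfrac18\Gamma\delta_1K'''\sum_{i<r}(1-\eta)^{r-1-i}(\Gamma G)^iA .$$

The first term has norm $O(\lambda^{-r})$, and (S5) applies to the second.

*Rule (b). If $A$ is smooth, and $\|\Lambda^iA\|\lesssim\lambda^{-i}$ and $\|\partial\Lambda^iA\|\lesssim\lambda^k$ for $0\le i\le r$, then $A\equiv0$.*

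This follows from $A=\Lambda^rA+(1-\Lambda)\sum_{i<r}\Lambda^iA$, together with (S7) and (S5).

**Decomposition into scales.** Fix $\phi\in C_c^\infty$ with integral 1 and vanishing moments of orders $1,\dots,r$. Put $\phi_j(x)=\lambda^j\phi(\lambda^jx)$ and $U_j=\phi_{j+1}-\phi_j$. For $0\le i\le r+1$,

$$\|\partial^i\phi_j\|\lesssim\lambda^{ij},\qquad\|\partial^{-i}(1-\phi_j)\|+\|\partial^{-i}U_j\|\lesssim\lambda^{-ij}.$$

Thus $\|(1-\phi_k)Z\|\lesssim\lambda^{-2k}\|Z''\|$, so $1\equiv\phi_k$. Since $\Lambda$ contains a factor $\partial$, rule (b) gives $\phi_{-1}\equiv0$. Hence

$$1\equiv\sum_{j=-1}^{k-1}U_j.\tag{S8}$$

Fix $j$ in this range, and put $p=\max\{j-1,0\}$. Define the probability measures

$$Y_l=\lambda^{-l}\sum_{0\le t<\lambda^l}S^t,\qquad\eta_j=\lambda^{p-j-2}\sum_{0\le t<\lambda^{j+2-p}}S^{t\lambda^p}.$$

They satisfy $\eta_jY_p=Y_{j+2}$. Since $\|(1-S)Y_{j+2}\|=2\lambda^{-j-2}$ and $\|\partial^iU_j\|\lesssim\lambda^{i(j+1)}$, rule (b) gives $\eta_j^rY_p^rU_j\equiv0$.

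Also $(1-Y_p)^rU_j\equiv0$. This is trivial if $p=0$, and follows from rule (a) otherwise. Every term in the expansion of $1=(Y_p+(1-Y_p))^{2r}$ contains $Y_p^r$ or $(1-Y_p)^r$. Therefore $\eta_j^rU_j\equiv0$, and

$$U_j\equiv U_jV_j,\qquad\text{where }V_j=(1-\eta_j^r)^r.\tag{S9}$$

**Passage to a grid.** Let $s=\lambda^{-j-4}$. In $U_j=\int U_j(x)\delta_x\,dx$, replace each $\delta_x$ by its Lagrange interpolation formula on the next $r$ points of $s\mathbb Z$. The resulting measure $\tilde U_j$ has bounded norm and vanishing moments of order below $r$. Moreover, $\|\partial^{-r}(U_j-\tilde U_j)\|\lesssim s^r$, so

$$\|(U_j-\tilde U_j)\phi_{j+3}\|\lesssim\lambda^{-r}.$$

Rule (a), with $j+2$ in place of $p$, gives $V_j(1-\phi_{j+3})\equiv0$. Together these show that

$$U_jV_j\equiv\tilde U_jV_j.\tag{S10}$$

**Rounding.** The measure $\tilde U_j$ occupies $O(\lambda^4)$ consecutive grid points, and its vanishing moments make it divisible by $(1-\delta_s)^r$. The measure $V_j$ is a polynomial of degree $O(\lambda^3)$ in $S^{\lambda^p}$, divisible by $(1-S^{\lambda^p})^r$. Thus $\tilde U_jV_j$ is the product of

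$$\Delta_j=(1-\delta_s)^r(1-S^{\lambda^p})^r$$

and a measure with $O(\lambda^7)$ atoms. Split the latter as $\Phi_j+\Psi_j$, where $\Phi_j$ has integer coefficients and $\Psi_j$ has coefficients in $[0,1)$. Then $\|\Psi_j\|\lesssim\lambda^7$. Rule (a), with $A=(1-\delta_s)^r$, gives $\Delta_j\equiv0$.

Now set

$$W=1-\sum_j\Delta_j\Phi_j=\Bigl(1-\sum_j\tilde U_jV_j\Bigr)+\sum_j\Delta_j\Psi_j .$$

By the first expression, $W$ has integer coefficients and total mass 1. The second expression gives $\|W\|\lesssim\lambda^7$ and, by (S8)–(S10), $\lambda^{-7}W\equiv0$. Finally,

$$WE-\kappa K=WZ+\kappa\,\{\partial^{-1}(W-1)\}K',$$

and $\|\partial^{-1}(W-1)\|\lesssim\lambda^7\lambda^{k+1}$. ∎

**Lemma S5.** *Let all weights equal 1, and fix $\delta>0$. For large $m$, every $m$-interval $I$ of length $m^{1+\delta}$ contains a point $x$ with $\langle\kappa f(x)\rangle\le\int_If'$.*

*Proof.* Apply Lemma S4 with $k>14/\delta$ and $\lambda=\lceil m^{1/k}\rceil$. Convolving with $\mu$ gives

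$$\kappa f=W*(E*\mu)-X*f'-H*\mu .$$

The function $\langle\cdot\rangle^{1/2}$ is subadditive, and $W$ has integer coefficients. So (4) yields, almost everywhere,

$$\langle\kappa f\rangle^{1/2}\le|W|*|f''|^{1/2}+|X*f'|^{1/2}+|H*\mu|^{1/2}.$$

Average over the middle half of $I$. Since $\lambda^{k+1}=o(|I|)$, the convolutions involve only points of $I$. Let $g$ be the mean of $f'$ on $I$. By Lemma S2, Jensen's inequality, and $\mu(I)\lesssim m|I|$, the average is

$$\lesssim\lambda^7(mg)^{1/2}+(\lambda^{k+8}g)^{1/2}+(\lambda^{7-2k}m)^{1/2}\lesssim\lambda^7(mg)^{1/2}.$$

The last step uses $\lambda^k\asymp m$ and $g\gtrsim m^{-2}$. Some $x$ therefore satisfies $\langle\kappa f(x)\rangle\lesssim\lambda^{14}mg=o(g|I|)$. ∎

### Proofs of Theorems 2 and 3

**Upper bounds.** By symmetry, assume $\bar y>y_1+1$. Since $y_2>y_1$, there is a data point in $(y_1,y_1+1)$. By Proposition 1, $f$ is non-decreasing and at least 1 on $[y_1+1,\bar y]$.

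Split this interval into the intervals $I_m$ on which $m\le f<2m$, for $m=1,2,4,\dots$. Since $\int f\lesssim n$, we have $|I_m|\lesssim n/m$. If $|I_m|\ge5$, removing length 2 from each end leaves an $m$-interval. Lemma S2 then gives $|I_m|\lesssim m^3$. Summing $\min\{m^3,n/m\}$ over dyadic $m$ proves the upper bound of Theorem 3.

For equal weights and large $m$, cut the trimmed interval into blocks of length $m^{1+\delta}$ and one shorter remainder. Suppose $v=\kappa f$ increases by $\sigma$ on a block. Lemma S5 gives $\langle v\rangle\le2\sigma$ throughout the block, and Lemma S2 gives $\sigma\gtrsim1/m$. Each block therefore contributes at least a positive constant to

$$\int_{\kappa m}^{2\kappa m}\frac{dv}{\langle v\rangle+1/m}\lesssim m\log m .$$

Hence $|I_m|\lesssim m^{2+\delta}\log(2m)$ for all $m$, with a constant depending on $\delta$. Use this bound for $m\le n^{1/3}$, and use $|I_m|\lesssim n/m$ otherwise. This gives $R_1(n)\lesssim n^{(2+\delta)/3}\log n$ for every $\delta>0$, which is the upper bound of Theorem 2.

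**Lower bounds.** By Proposition 1, it suffices to make $f'>0$ on $[1,L-1]$ in Lemma S3. In both constructions, $m$ is the largest integer for which at most $n$ points are used. Unused points are placed far away.

For Theorem 3, take $\rho=m$ and $w(y)=1+\varepsilon y/L$. Then $N(x+1)-N(x-1)=2m$ is an integer, so

$$f'(x)=\frac{16\varepsilon m}{15L}+O\Bigl(\frac{\varepsilon}{mL}+\frac1{m^2}\Bigr).$$

This is positive for $L=c\varepsilon m^3$, if $c$ is a small constant and $m$ is large. The number of points is $\asymp m^4$, so $L\asymp n^{3/4}$.

For Theorem 2, take $w=1$. For a constant $A$ to be chosen, solve

$$\rho'=\frac Am\sqrt{\sin^2(2\pi\rho)+m^{-2}},\qquad\rho(0)=m,$$

up to the point $L$ where $\rho(L)=2m$. Then $\rho''=\pi(A/m)^2\sin(4\pi\rho)$, so $|\rho''|\le2\pi(A/m)\rho'$. For $m$ large in terms of $A$, Lemma S3 applies, and

$$\rho'(y)\ge\tfrac12\rho'(x)\quad(|y-x|\le1),\qquad|N(x+1)-N(x-1)-2\rho(x)|\le1/m .$$

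The main term in Lemma S3 is thus at least $\rho'(x)/2$. Since $\langle2\rho\rangle\le|\sin2\pi\rho|$, the error is $O(\rho'(x)/A)$, with an absolute constant. Fixing $A$ large makes $f'>0$ on $[1,L-1]$. Finally,

$$L=\frac mA\int_m^{2m}\frac{dv}{\sqrt{\sin^2(2\pi v)+m^{-2}}}\asymp m^2\log m .$$

The number of points is $\asymp m^3\log m$, so $L\asymp n^{2/3}(\log n)^{1/3}$. ∎
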